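\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hth}{\hat\theta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\out}{\mathbf{1}_{\mathrm{out}}}

\begin{document}
\title{Measurement Noise Can Replace Switch Updating\\ in Constrained SPSA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The switch updating algorithm of Jia, Wei and Spall repairs each infeasible step of simultaneous perturbation stochastic approximation (SPSA) by gradient steps on the violated constraints. We ask what happens if the repair is deleted and the infeasible step is simply discarded. With exact loss measurements this method fails, even for a quadratic loss on a disc. We prove that with noisy measurements it succeeds. On a convex feasible set, under a condition on its corners, the iterates almost surely track the projected gradient flow. The noise need not be Gaussian, and none is injected. If the perturbations are randomly rotated, the corner condition is unnecessary. For a strongly convex loss, the method then attains the mean squared error $O(k^{-2/3})$ of unconstrained SPSA, and its mean squared distance from the switch updating iterates is $o(k^{-2/3})$. The constraints enter only through one yes/no feasibility test per iteration.
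\end{abstract}

\section{Introduction}

Simultaneous perturbation stochastic approximation (SPSA) \cite{spall} estimates a gradient from two noisy loss measurements. In a constrained problem its steps may leave the feasible set, and much of the work on constrained SPSA concerns how to bring them back. This paper shows that, because of the noise, they need not be brought back at all.

The problem is
\begin{equation}\label{problem}
\min L(\theta)\quad\text{over}\quad \Theta=\{\theta\in\R^p: q_i(\theta)\le0,\ i=1,\dots,m\},
\end{equation}
where $L$ is observed through $y(\theta)=L(\theta)+\varepsilon$. We write $g=\nabla L$. As in \cite{jws}, the iterates must be feasible, but $L$ may be measured slightly outside $\Theta$.

Earlier methods use exact projections \cite{sadegh}, approximate projections \cite{shi}, or penalties \cite{wang}. The switch updating (SU) algorithm of Jia, Wei and Spall \cite{jws}, which builds on Polyak \cite{polyak}, is simpler. After each SPSA step, an inner loop $\cM$ takes gradient steps on the first violated constraint until the point is feasible. Recent derivative-free methods \cite{abronin,khach,ye} avoid constraint gradients but still use the numerical values of the constraints. Mhammedi \cite{mhammedi} needs only a membership oracle for $\Theta$. His method uses loss gradients and makes $O(k\log k)$ membership queries in $k$ rounds, from which it estimates subgradients of the gauge of $\Theta$.

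Discarding infeasible proposals is familiar in sampling. The closest work is that of Diaconis, Lebeau and Michel \cite{dlm}. They study a driftless walk along finitely many directions in a polytope, and show that its generator converges to a Neumann Laplacian. Fishman et al.\ \cite{fishman} approximate reflected Brownian motion by rejection. Recursions with injected Gaussian noise have been confined to compact sets in \cite{gelfand,zhang}, and Maryak and Chin \cite{maryak} argued that the randomness of SPSA can replace injected noise in global optimization. These results do not cover SPSA with discarding, whose transitions are in general not reversible and whose solution may lie on the boundary with $g\ne0$.

In this paper we ask whether the loop $\cM$ is needed. We replace it by the rule ``stay where you were'' and prove the following.
\begin{itemize}
\item With the usual Bernoulli perturbations and a condition on the corners of $\Theta$, the iterates almost surely track the projected gradient flow, even for nonconvex $L$ (Proposition~\ref{p:ode}). This is false without noise.
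\item With randomly rotated perturbations and strongly convex $L$, the iterates are asymptotically equivalent to those of projected SPSA and of the SU algorithm (Proposition~\ref{p:equiv}). No smoothness of the boundary, linear independence of active constraints, or strict complementarity is required.
\end{itemize}
We know of no earlier convergence result for this method.

Section 2 states the algorithm. Section 3 proves convergence, and Section 4 gives rates and the comparison with the SU algorithm. Section 5 counts the discarded steps. Section 6 gives two examples on the role of the assumptions, and Section 7 concludes.

\section{SPSA-based Discarding Algorithm}

Let $a_k=a/(k+1+A)^\alpha$ and $c_k=c/(k+1)^\gamma$, where $a,c>0$ and $A\ge0$. The SPSA step from $x$ is
\[
z_k(x)=-a_k\,\frac{y(x+c_k\Delta_k)-y(x-c_k\Delta_k)}{2c_k}\,\Delta_k .
\]
The $\Delta_k$ are independent copies of a vector $\Delta$ with one of two laws. In the \emph{Bernoulli} case $\Delta$ is uniform on $\{\pm1\}^p$, which gives the standard step used in \cite{jws}. In the \emph{rotated} case a Bernoulli vector is given a uniformly random rotation. Then $\Delta$ is uniform on the sphere of radius $\sqrt p$, as in the random directions method of \cite{kushner}. In both cases $\E\Delta\Delta^T=I$.

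\begin{algorithm}[h]
\caption{The SPSA-based Discarding Algorithm}\label{alg}
\begin{algorithmic}
\REQUIRE a feasible point $\hth_0$ and gains $a_k,c_k$.
\FOR{$k=0,1,2,\dots$}
\STATE take two loss measurements and form $\theta'=\hth_k+z_k(\hth_k)$
\STATE set $\hth_{k+1}=\theta'$ if $\theta'\in\Theta$, and $\hth_{k+1}=\hth_k$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

To see why this might work, let $\varepsilon_k^\pm$ be the two measurement errors and put
\[
s_k=\frac{a_k}{c_k},\qquad \xi_k=\frac{\varepsilon_k^--\varepsilon_k^+}{2},\qquad D_k(x,u)=\frac{L(x+c_ku)-L(x-c_ku)}{2c_k}.
\]
Then
\begin{equation}\label{step}
z_k(x)=s_k\big(\xi_k-c_kD_k(x,\Delta_k)\big)\Delta_k .
\end{equation}
The noise term is symmetric, has isotropic covariance, and exceeds the signal by a factor of order $1/c_k$. One may therefore hope that the discarded steps point along the outward normal on average, so that removing them acts like a projection.

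In the Bernoulli case this is false pointwise. For bounded noise and the half-plane $2x_1+x_2\le0$, there is a range of depths at which only steps along $(1,1)$ can be discarded; compare \cite[(2.8)]{dlm}. The normal appears only after averaging over the boundary layer. The main task is to show that the iterates perform this averaging.

\section{Convergence Analysis}

We make the following assumptions.

\begin{assumption}\label{A1}
$\Theta$ is compact and convex with nonempty interior, and $L:\R^p\to\R$ has a locally Lipschitz gradient.
\end{assumption}
\begin{assumption}\label{A2}
$\alpha\le1$ and $0<\gamma<\alpha-1/2$.
\end{assumption}
\begin{assumption}\label{A3}
The errors $\varepsilon_k^\pm$ are i.i.d.\ and independent of the perturbations. The variable $\xi_k$ has an absolutely continuous density $f$ with $\int(1+t^4)|f'(t)|\,dt<\infty$.
\end{assumption}
\begin{assumption}\label{A4}
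For each $x\in\Theta$ there are $u$ in the support of $\Delta$ and $t>0$ with $x+tu\in\operatorname{int}\Theta$.
\end{assumption}

Assumption~\ref{A2} covers all gains allowed in \cite{jws}. It gives $\sum s_k^2<\infty$ and $\alpha>2\gamma$. Assumption~\ref{A3} holds for Gaussian, uniform and exponential errors of any positive variance. Assumption~\ref{A4} always holds in the rotated case. In the Bernoulli case it holds for boxes and for all sets with $C^1$ boundary. It is a strict form of the ``weakly incoming'' condition of \cite{dlm}.

Let $\mathcal N(x)$ be the normal cone of $\Theta$ at $x$. The projected gradient flow
\begin{equation}\label{ode}
\dot x\in-g(x)-\mathcal N(x)
\end{equation}
has a unique Lipschitz solution $\Phi_t(x_0)$ from each $x_0\in\Theta$, and it depends continuously on $x_0$ \cite{brezis}. Put $t_k=\sum_{j<k}a_j$, and let $X(\cdot)$ be the piecewise linear path with $X(t_k)=\hth_k$.

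\begin{proposition}\label{p:ode}
Under Assumptions \ref{A1}--\ref{A4}, almost surely, for every $T>0$,
\[
\lim_{t\to\infty}\ \sup_{0\le h\le T}|X(t+h)-\Phi_h(X(t))|=0 .
\]
\end{proposition}

The proof needs some notation and three lemmas. Below, $C$ and $\kappa$ are large and small positive constants that may change from line to line. They depend only on the problem, the gains, and the laws of $\Delta$ and $\xi$. Estimates are for $k\ge k_0$, where $k_0$ has the same dependence. We write $\|\cdot\|$ for the norm of $L^2(\Theta,dx)$, and $\E_k$ for expectation given all draws before iteration $k$. Define
\[
d(x)=\operatorname{dist}(x,\Theta^c),\qquad \omega_k(x)=\frac1{1+d(x)/s_k},\qquad \rho_k=c_k+\frac{a_k}{c_k^2}.
\]
The function $d$ is concave on $\Theta$, and $\omega_k$ measures closeness to the boundary. For $|u|=\sqrt p$, the exit time $R(x,u)=\max\{t\ge0:x+tu\in\Theta\}$ is at least $d(x)/\sqrt p$. Hence
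\begin{equation}\label{exit}
\big(1+R(x,u)/s_k\big)^{-1}\le C\omega_k(x).
\end{equation}

Since $\xi$ is a difference of i.i.d.\ variables, $f$ is even and has a nonnegative Fourier transform. As $f$ is continuous, this gives $f(0)>0$. By \eqref{step}, $z_k(x)=s_kt\Delta_k$, where $t$ has density $f(t+c_kD_k(x,\Delta_k))$ given $\Delta_k$. The $D_k$ are uniformly bounded on $\Theta$. With $\zeta_k(t)=\int_{|r|\le Cc_k}|f'(t+r)|\,dr$, we therefore have
\begin{equation}\label{tails}
f(t)\le \frac{C}{(1+|t|)^{4}},\qquad |f(t+c_kD_k)-f(t)|\le\zeta_k(t),\qquad \int(1+t^4)\zeta_k(t)\,dt\le Cc_k .
\end{equation}

Let $P_k$ be the transition kernel of Algorithm~\ref{alg}, and let $Q_k$ be the same kernel with $D_k$ replaced by $0$. Then $Q_k$ is self-adjoint on $L^2(\Theta)$, with Dirichlet form
\[
\cE_k(\phi)=\langle(I-Q_k)\phi,\phi\rangle=\tfrac12\,\E\int_\Theta\big(\phi(x+s_k\xi\Delta)-\phi(x)\big)^2\one\{x+s_k\xi\Delta\in\Theta\}\,dx .
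\]
Extending $\phi$ by zero and using Plancherel's theorem gives $\langle Q_k\phi,\phi\rangle\ge\E\int\phi(x)\phi(x+s_k\xi\Delta)\,dx\ge0$. Thus $0\le Q_k\le I$ as an operator.

Fix a closed ball $B\subset\operatorname{int}\Theta$ with center $v_0$. Let $S_k(x,\cdot)$ be the uniform law on $(1-s_k)x+s_kB\subset\Theta$. The first lemma adapts \cite[Proposition 2.2 and Lemma 2.3]{dlm} to our setting.

\begin{lemma}\label{l:mix}
\textup{(a)} There is an integer $n_0$ such that $P_j\cdots P_{j+n_0-1}\ge\kappa S_k$ as kernels whenever $k\le j\le 2k-n_0$.

\textup{(b)} For each $\phi\in L^2(\Theta)$ there is a smooth $\psi$ with $\|\phi-\psi\|^2+s_k^2\|\nabla\psi\|^2\le C\cE_k(\phi)$.
\end{lemma}
\begin{proof}
Write $s=s_k$, and choose $\tau_0>0$ with $f\ge f(0)/2$ on $[-3\tau_0,3\tau_0]$. Let $K$ be the symmetric kernel that moves $x$ to $x+t\Delta$, with $t$ uniform on $[-\tau_0s,\tau_0s]$, and is killed if this point is infeasible. For $k\le j\le2k$ we have $s/2\le s_j\le s$, so $P_j\ge\kappa K$ and $Q_k\ge\kappa K$ as kernels. We claim that
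\begin{equation}\label{minor}
K^{n_0}\ge\kappa S_k
\end{equation}
for a fixed $n_0$. This implies (a).

Given $x_0\in\Theta$, Assumption~\ref{A4} provides $u_0$ and $t^*$ with $d(x_0+t^*u_0)>0$. By continuity and concavity, $d(x+tu)\ge\kappa t$ for $0\le t\le t^*$, all $x\in\Theta$ near $x_0$, and all $u$ near $u_0$. By compactness there is $\kappa_1>0$ such that, from any $x\in\Theta$, one step of $K$ enters the convex set $\Theta_s=\{d\ge\kappa_1s\}$ with probability at least $\kappa$. Decrease $\kappa_1$ so that $d\ge\kappa_1$ on $B$. Then $S_k(x,\cdot)$ is supported in $\Theta_s$.

With probability at least $\kappa$, $p$ independent copies of $\Delta$ form a matrix with least singular value at least $\kappa$. Hence, for some $\kappa_2\in(0,\kappa_1)$,
\[
K^p(x',dx'')\ge\kappa s^{-p}\,\one\{|x''-x'|\le\kappa_2s\}\,dx''\qquad\text{whenever }d(x')\ge\kappa_1s/2 .
\]
The segment from the entry point to any point of $(1-s)x+sB$ lies in $\Theta_s$ and has length at most $Cs$. Divide it into a fixed number of equal pieces of length at most $\kappa_2s/3$. Applying the last bound through the balls of radius $\kappa_2s/3$ around the division points proves \eqref{minor}.

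For (b), let $\chi$ be a smooth probability density supported in $B$, and put $\psi(x)=\int\phi((1-s)x+sv)\chi(v)\,dv$. Then
\[
s\nabla\psi(x)=-(1-s)\int\big[\phi((1-s)x+sv)-\phi(x)\big]\nabla\chi(v)\,dv .
\]
By Cauchy--Schwarz, the left side in (b) is at most $C\iint(\phi(x')-\phi(x))^2S_k(x,dx')\,dx$. Apply \eqref{minor} and split the difference into $n_0$ increments. Lebesgue measure is subinvariant for $K$, so the result is at most $C\iint(\phi(x')-\phi(x))^2K(x,dx')\,dx\le C\cE_k(\phi)$.
\end{proof}

For $0<\delta\le1$, call a $C^2$ function $U$ a \emph{$\delta$-test function} if
\[
|\nabla U|\le1\ \text{ and }\ |\nabla^2U|\le1/\delta\ \text{ on }\Theta,\qquad \nu\cdot\nabla U\ge\delta\ \text{ a.e. on }\partial\Theta,
\]
where $\nu$ is the outward unit normal. To first order, discarding infeasible pure noise steps changes the mean of $U$ by $s_kb_k(x)$, where
\[
b_k(x)=-\E\big[\xi\,\Delta\cdot\nabla U(x)\,\one\{x+s_k\xi\Delta\notin\Theta\}\big].
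\]
By \eqref{exit} and \eqref{tails}, $|b_k|\le C\omega_k^2$. The function $b_k$ may take both signs. The next lemma says that it is negative on average against slowly varying densities. No constant depends on $U$ or $\delta$.

\begin{lemma}\label{l:form}
There is $\eta>0$ such that, for every $\delta$-test function and every $\phi\in L^2(\Theta)$,
\[
\int_\Theta(b_k+3\eta\delta\,\omega_k^2)\,\phi^2\,dx\le C\delta^{-1}\big(\cE_k(\phi)+s_k\|\phi\|^2\big).
\]
\end{lemma}
\begin{proof}
Drop the index $k$, take $\psi$ from Lemma~\ref{l:mix}(b), and put
\[
W=\|\omega\psi\|,\qquad Z=s\|\nabla\psi\|,\qquad J=s\int_{\partial\Theta}\psi^2\,dS .
\]

We first bound $W$. Let $j(x)$ be the gauge of $\Theta$ about $v_0$, and let $\Omega=(1+(1-j)/s)^{-1}$. Since $1-j$ is comparable to $d$ on $\Theta$, $\Omega$ is comparable to $\omega$. Almost everywhere $(x-v_0)\cdot\nabla j=j$, so
\[
\operatorname{div}\big(\Omega\,(x-v_0)\big)=p\Omega+\Omega^2/s-\Omega(1-\Omega)\ge\Omega^2/s .
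\]
Also $\Omega=1$ on $\partial\Theta$. The divergence theorem for $s\psi^2\Omega\,(x-v_0)$ gives $\|\Omega\psi\|^2\le CJ+C\|\Omega\psi\|Z$. Therefore
\begin{equation}\label{trace}
W^2\le C(J+Z^2).
\end{equation}

Next let $F(r)=\int_r^\infty tf(t)\,dt$ and $G(r)=\int_r^\infty F$. Then $G(0)>0$ and $G(r)\le C/(1+r)$. Integrating over $\xi$ gives
\[
-b(x)=\E\Big[\Big(F\big(R(x,\Delta)/s\big)-F\big(R(x,-\Delta)/s\big)\Big)\Delta\cdot\nabla U(x)\Big].
\]
Fix $\Delta=u$ and a maximal chord $\{x_0+tu:0\le t\le\ell\}$ of $\Theta$. Let $\Psi(t)$ be the value of $\psi^2\,u\cdot\nabla U$ at $x_0+tu$, and let
\[
h(t)=G(0)+G(\ell/s)-G(t/s)-G((\ell-t)/s).
\]
Since $h(0)=h(\ell)=0$, integration by parts gives
\[
\int_0^\ell\Psi(t)\big[F((\ell-t)/s)-F(t/s)\big]\,dt=s\int_0^\ell\Psi'(t)h(t)\,dt .
\]
However short the chord is, $|h(t)-G(0)|\le G(t/s)+G((\ell-t)/s)\le C\omega$ by \eqref{exit}. Moreover $|\Psi'|\le C(|\psi||\nabla\psi|+\psi^2/\delta)$. At a fixed point of $\Theta$, the average of $\Psi'$ over $u$ is $\operatorname{div}(\psi^2\nabla U)$, because $\E\Delta\Delta^T=I$. Integrate over parallel chords, average over $u$, and apply the divergence theorem. This gives
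\[
-\int b\psi^2\ge G(0)\,\delta J-CWZ-C\delta^{-1}s\|\psi\|^2 .
\]
By \eqref{trace} and Young's inequality, for some $\eta>0$,
\[
\int b\psi^2\le-4\eta\delta W^2+C\delta^{-1}(Z^2+s\|\psi\|^2).
\]
Replacing $\psi$ by $\phi$ changes $\int(b+3\eta\delta\omega^2)\psi^2$ by at most
\[
CW\|\phi-\psi\|+C\|\phi-\psi\|^2\le\eta\delta W^2+C\delta^{-1}\|\phi-\psi\|^2 .
\]
Lemma~\ref{l:mix}(b) finishes the proof.
\end{proof}

We now transfer this average over space to an average along the iterates. We use the standard method of bounding an additive functional by the norm of a tilted transition operator; see \cite{lezaud}. For a $\delta$-test function $U$, put
\[
\Gamma_{k,n}=U(\hth_n)-U(\hth_k)+\sum_{j=k}^{n-1}\Big[a_j\,g(\hth_j)\cdot\nabla U(\hth_j)+\eta\delta s_j\,\omega_j(\hth_j)^2\Big].
\]

\begin{lemma}\label{l:path}
\textup{(a)} For $k\le n\le2k$, we have $\E_k\Gamma_{k,n}\le C\delta^{-1}\big(s_k\log k+\sum_{j=k}^{n-1}a_j\rho_j\big)$.

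\textup{(b)} For fixed $U$, almost surely $\Gamma_{k,n}\le o(1)(1+t_n-t_k)$ as $k\to\infty$, uniformly in $k\le n\le 2k$.
\end{lemma}
\begin{proof}
Put $\bar b_k=b_k+2\eta\delta\omega_k^2$.

\emph{Step 1: an operator bound.} Drop the index $k$. By convexity of $\Theta$ and Lemma~\ref{l:mix}(b), for $|u|=\sqrt p$,
\[
\big\|(\phi(\cdot+stu)-\phi)\,\one\{\cdot+stu\in\Theta\}\big\|\le2\|\phi-\psi\|+\sqrt p\,s|t|\,\|\nabla\psi\|\le C(1+|t|)\cE(\phi)^{1/2}.
\]
Minkowski's inequality and \eqref{tails} give $\|(P-Q)\phi\|\le Cc_k\cE(\phi)^{1/2}$. Since $0\le Q\le I$, we have $\|Q\phi\|^2\le\|\phi\|^2-\cE(\phi)$ and $\cE(Q\phi)\le\cE(\phi)\le\|\phi\|^2$. It follows that
\[
\|P\phi\|^2\le(1+Cc_k^2)\|\phi\|^2-\tfrac12\cE(\phi),\qquad \cE(P\phi)\le C\cE(\phi).
\]
Let $0\le\lambda\le\lambda_0\delta$, where $\lambda_0$ is a small constant. Then
\[
e^{2\lambda\bar b}\le1+2\lambda\bar b+C\lambda^2\omega^2\le1+2\lambda(b+3\eta\delta\omega^2).
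\]
Apply Lemma~\ref{l:form} to $P\phi$. For $\lambda_0$ small enough we obtain
\begin{equation}\label{opnorm}
\|e^{\lambda\bar b_k}P_k\phi\|^2\le\|P_k\phi\|^2+C\lambda_0\big(\cE_k(\phi)+s_k\|\phi\|^2\big)\le e^{C(c_k^2+s_k)}\|\phi\|^2 .
\end{equation}

\emph{Step 2: a deviation bound.} Condition on $\hth_k$, and let $k'=k+n_0\lceil C_1\log k\rceil$. By Lemma~\ref{l:mix}(a), each group of $n_0$ transitions between $k$ and $k'$ is the sum of $\kappa S_k$ and a nonnegative kernel of mass $1-\kappa$. Split the law of $\hth_{k'}$ according to the first group that uses $\kappa S_k$. The part that never uses it has mass at most $k^{-3}/2$ if $C_1$ is large. The rest has a density $\varphi$ with $\|\varphi\|\le k^C$, because $S_k$ has density at most $Cs_k^{-p}$ and each $P_j$ has norm at most $2$.

Take $\lambda_j=\lambda_0\delta s_j/s_k$ and $k'\le n\le 2k$. Started from $\varphi$, the expectation of $\exp\sum_{j=k'}^{n-1}\lambda_j\bar b_j(\hth_j)$ is
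\[
\big\langle\varphi,\ (e^{\lambda_{k'}\bar b_{k'}}P_{k'})\cdots(e^{\lambda_{n-1}\bar b_{n-1}}P_{n-1})1\big\rangle\le k^C\exp\Big(C\sum_{j=k'}^{n-1}(c_j^2+s_j)\Big),
\]
by \eqref{opnorm}. Note that $s_k(c_j^2+s_j)\le2a_j\rho_j$, and that the terms $s_j\bar b_j$ with $k\le j<k'$ sum to at most $Cs_k\log k$. Markov's inequality now shows that, for each $n\in[k,2k]$, with conditional probability at least $1-k^{-3}$,
\begin{equation}\label{dev}
\sum_{j=k}^{n-1}s_j\bar b_j(\hth_j)\le C\delta^{-1}\Big(s_k\log k+\sum_{j=k}^{n-1}a_j\rho_j\Big).
\end{equation}

\emph{Step 3: the drift of $U$.} Let $x=\hth_k$ and $z=z_k(x)$, and let $\out$ be the indicator that $x+z\notin\Theta$. We have $\E_kz=-a_kg(x)+O(a_kc_k)$. By \eqref{exit} and \eqref{tails},
\[
-\nabla U(x)\cdot\E_k[z\out]\le s_kb_k+Cs_kc_k\omega_k^2\le s_kb_k+\eta\delta s_k\omega_k^2+C\delta^{-1}a_kc_k .
\]
Since $\E_k|z|^2\le Cs_k^2\le Ca_k\rho_k$, Taylor's formula gives
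\[
\E_kU(\hth_{k+1})-U(x)+a_kg(x)\cdot\nabla U(x)+\eta\delta s_k\omega_k(x)^2\le s_k\bar b_k(x)+C\delta^{-1}a_k\rho_k .
\]
Summing and using \eqref{dev} proves (a); the exceptional event contributes at most $Ck^{-2}s_k$.

For (b), the Borel--Cantelli lemma shows that \eqref{dev} holds for all large $k$ and all $n\in[k,2k]$. The martingale differences $U(\hth_{k+1})-\E_kU(\hth_{k+1})$ have variances $O(s_k^2)$, so their series converges almost surely. Finally, $s_k\log k\to0$ and $\rho_k\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:ode}]
If $v\in\operatorname{int}\Theta$, then $\nu\cdot(x-v)\ge d(v)$ on $\partial\Theta$. So a multiple of $|x-v|^2$ is a $\delta$-test function for some $\delta$. Apply Lemma~\ref{l:path}(b) to a countable dense set of such $v$.

Since $\liminf(t_{2k}-t_k)>0$, a window with $t_n-t_k\le T$ splits into boundedly many windows covered by the lemma. Thus, almost surely and uniformly over such windows,
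\begin{equation}\label{evi}
|\hth_n-v|^2-|\hth_k-v|^2+2\sum_{j=k}^{n-1}a_j\,g(\hth_j)\cdot(\hth_j-v)\le o(1).
\end{equation}
The left side is uniformly Lipschitz in $v$, so \eqref{evi} holds uniformly over all $v\in\Theta$.

Taking $v=\hth_k$ gives $|\hth_n-\hth_k|^2\le C(t_n-t_k)+o(1)$. Hence every sequence of shifts $X(t+\cdot)$ with $t\to\infty$ has a locally uniformly convergent subsequence. Its limit $x(\cdot)$ is continuous and satisfies
\[
|x(h')-v|^2-|x(h)-v|^2+2\int_h^{h'}g(x(r))\cdot(x(r)-v)\,dr\le0\qquad(v\in\Theta,\ h\le h').
\]
Taking $v=x(h)$ shows that $\sup_{[h,h']}|x(\cdot)-x(h)|\le2(h'-h)\max_\Theta|g|$, so $x$ is Lipschitz. At each point of differentiability we get $(\dot x+g(x))\cdot(x-v)\le0$ for all $v\in\Theta$, which is \eqref{ode}. Thus $x(h)=\Phi_h(x(0))$ for every limit path, and continuity of $\Phi$ gives the result.
\end{proof}

Let $\Theta^*=\{x\in\Theta:-g(x)\in\mathcal N(x)\}$ be the set of stationary points of \eqref{problem}.

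\begin{corollary}\label{c:conv}
Under Assumptions \ref{A1}--\ref{A4}, if $L(\Theta^*)$ has empty interior, then $\operatorname{dist}(\hth_k,\Theta^*)\to0$ almost surely. In particular, if $L$ is convex with a unique minimizer $\theta^*$ on $\Theta$, then $\hth_k\to\theta^*$ almost surely.
\end{corollary}
\begin{proof}
Along \eqref{ode}, the normal vector $-\dot x-g(x)$ is orthogonal to $\dot x$ almost everywhere. So $\frac{d}{dt}L(x)=-|\dot x|^2$, and $L$ is a strict Lyapunov function with equilibrium set $\Theta^*$. By \cite[Theorem 5.7 and Proposition 6.4]{benaim}, a bounded path with the property in Proposition~\ref{p:ode} has all its limit points among the equilibria, provided a strict Lyapunov function maps the equilibria to a set with empty interior. In the convex case $\Theta^*=\{\theta^*\}$.
\end{proof}

\section{Convergence Rate Analysis}

We add two assumptions. The second is needed only for the comparison with the SU algorithm.

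\begin{assumption}\label{A5}
$L$ is $C^3$ and is $\mu$-strongly convex on $\Theta$. If $\alpha=1$, then $\mu a\ge1$.
\end{assumption}
\begin{assumption}\label{A6}
The $q_i$ are convex with Lipschitz gradients on $\R^p$, and they are all negative at some point. The gain $a_0$ is below the threshold in the proof of Lemma~\ref{l:su}, which depends only on the constraints.
\end{assumption}

The benchmark is the usual order of the mean squared error of SPSA,
\[
r_k=a_k/c_k^2+c_k^4 .
\]
Proposition 4.1 of \cite{jws} states the faster order $a_k$, but its bound on the second moment of the gradient estimate omits the factor $(2c_k)^{-2}$. That factor cannot be removed. For $L(\theta)=\theta^2/2$ on $\R$, the mean squared error satisfies $V_{k+1}=(1-a_k)^2V_k+s_k^2\E\xi^2$, and so has order at least $a_k/c_k^2$.

Let $H(x)=g(x)\cdot(x-\theta^*)$. This function is Lipschitz on $\Theta$, and $H(x)\ge\mu|x-\theta^*|^2$ there. Also, $k\log(r_k/r_{k+1})$ and $k\log(\rho_k/\rho_{k+1})$ have limits at most $2/3$, while $\liminf\mu ka_k\ge1$. Hence, for $n\ge k\ge k_0$,
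\begin{equation}\label{slow}
r_n\ge e^{-\mu(t_n-t_k)}r_k,\qquad \rho_n\ge e^{-\mu(t_n-t_k)}\rho_k .
\end{equation}

Our first bound holds for both perturbation laws. It matches the benchmark order $\sqrt{r_k}$ when $\gamma\ge\alpha/3$.

\begin{proposition}\label{p:rate}
Under Assumptions \ref{A1}--\ref{A5}, $\E|\hth_k-\theta^*|=O\big(\sqrt{a_k}/c_k+\sqrt{c_k}\big)$.
\end{proposition}
\begin{proof}
Choose $h>0$ with $t_{2k}-t_k\ge2h$ for large $k$, and consider $n\ge k$ with $t_n-t_k\le2h$. Let
\[
U(x)=\sqrt{|x-\theta^*|^2+\rho_k}+\sqrt{\rho_k}\,|x-v_0|^2 .
\]
Then $U/C$ is a $\delta$-test function with $\delta=\kappa\sqrt{\rho_k}$, and $g\cdot\nabla U\ge\mu U-C\sqrt{\rho_k}$ on $\Theta$. Put $u_j=\E U(\hth_j)$. Since $s_i\log i\le\rho_i$ for large $i$, Lemma~\ref{l:path}(a) gives
\[
\sum_{j=i}^{n-1}\big[u_{j+1}-(1-\mu a_j)u_j\big]\le C\sqrt{\rho_k}\qquad\text{for every }i\in[k,n].
\]
The weights $\prod_{l=j+1}^{n-1}(1-\mu a_l)$ increase with $j$ and lie in $[0,1]$. Summation by parts with these weights yields $u_n\le e^{-\mu(t_n-t_k)}u_k+C\sqrt{\rho_k}$.

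Now $U(x)=|x-\theta^*|+O(\sqrt{\rho_k})$. By \eqref{slow}, the ratios $M_j=\E|\hth_j-\theta^*|/\sqrt{\rho_j}$ satisfy $M_n\le e^{-\mu(t_n-t_k)/2}M_k+C$. Iterating over windows with $t_n-t_k\in[h,2h]$ shows that $M_j$ is bounded.
\end{proof}

In the rotated case we can say much more. Define a comparison sequence, with the same $\Delta_k$ and $\varepsilon_k^\pm$ as Algorithm~\ref{alg}, by
\[
\vartheta_{k+1}=\cM_k\big(\vartheta_k+z_k(\vartheta_k)\big),\qquad\vartheta_0\in\Theta .
\]
Here $\cM_k$ is either the Euclidean projection onto $\Theta$ or, under Assumption~\ref{A6}, the loop of \cite{jws}. That loop repeats $x\leftarrow x-h\nabla q_i(x)$ until $x\in\Theta$, where $i$ is the first violated index. Its step sizes $h$ lie in $[2^{-\beta}a_k,a_k]$ for a fixed $\beta\ge0$.

\begin{proposition}\label{p:equiv}
Let the perturbations be rotated, and let Assumptions \ref{A1}--\ref{A3} and \ref{A5} hold. Then
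\[
\E|\hth_k-\theta^*|^2=O(r_k)\qquad\text{and}\qquad\E|\hth_k-\vartheta_k|^2=o(r_k).
\]
\end{proposition}

For $\alpha=1$ and $\gamma=1/6$, $r_k$ has order $k^{-2/3}$. Any limit law of $r_k^{-1/2}(\vartheta_k-\theta^*)$, and any limit of its second moment, is therefore shared by the discarding algorithm. If both errors are already $o(r_k)$, the proposition makes no finer comparison.

The proof uses three lemmas. The first shows that the loop is nearly as good as a projection.

\begin{lemma}\label{l:su}
For $x\in\R^p$ with $e=\operatorname{dist}(x,\Theta)$, the point $\cM_k(x)$ is well defined, and
\[
|\cM_k(x)-v|^2\le|x-v|^2+Ca_k(a_k+e+e^2)\qquad\text{for all }v\in\Theta .
\]
\end{lemma}
\begin{proof}
This is clear for the projection. For the loop, let $\ell$ be a Lipschitz constant of the $\nabla q_i$, and let $C_0=2\max_i\max_\Theta|\nabla q_i|^2$. Choose $\bar v$ and $\sigma>0$ with $q_i(\bar v)\le-2\sigma$ for all $i$. We require $a_0\le\min\{1/(4\ell),\sigma/C_0\}$.

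If $q_i(x')>0$ and $v\in\Theta$, convexity and smoothness give
\[
I:=\nabla q_i(x')\cdot(x'-v)\ge-q_i(v)+|\nabla q_i(x')-\nabla q_i(v)|^2/(2\ell).
\]
So $|\nabla q_i(x')|^2\le C_0+4\ell I$, and
\begin{equation}\label{inner}
|x'-h\nabla q_i(x')-v|^2\le|x'-v|^2+h\big(q_i(v)+C_0a_k\big).
\end{equation}
Let $\lambda=\min\{1,e+C_0a_k/\sigma\}$ and $v'=(1-\lambda)\Pi x+\lambda\bar v$, where $\Pi$ is the projection. By \eqref{inner}, each step reduces the squared distance to $v'$ by at least $\lambda\sigma h$. The loop therefore stops, and its step sizes sum to at most $C(e+\lambda)^2/\lambda\le C(a_k+e+e^2)$. Summing \eqref{inner} for a general $v\in\Theta$ gives the claim.
\end{proof}

The second lemma is the key geometric estimate. It involves the gradient only through its component along $w$. The normal part of $g$, which need not be small near $\theta^*$, thus causes no tangential bias.

\begin{lemma}\label{l:mirror}
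In the rotated case, let $x,v\in\Theta$, $w=v-x$, $z=z_k(x)$ and $\out=\one\{x+z\notin\Theta\}$. Then
\[
\E[w\cdot z\,\out]\le C\omega_k(x)\big(s_k^2+a_k|g(x)\cdot w|+a_kc_k^2|w|\big).
\]
\end{lemma}
\begin{proof}
Assume $w\ne0$, and write $s=s_k$ and $\omega=\omega_k(x)$. Put $\sigma(u)=c_kD_k(x,u)$ and $F(r,\sigma)=\int_r^\infty tf(t+\sigma)\,dt$. Since $f$ is even and $\sigma$ is odd,
\[
\E[w\cdot z\,\out]=2s\,\E\big[(\Delta\cdot w)\,F\big(R(x,\Delta)/s,\sigma(\Delta)\big)\big].
\]
Pair each $u$ satisfying $u\cdot w>0$ with its mirror image $u'=u-hw$, where $h=2u\cdot w/|w|^2$. This reflection preserves the law of $\Delta$. With $R=R(x,u)$ and $R'=R(x,u')$, it suffices to bound
\begin{equation}\label{pair}
s\,(u\cdot w)\big[F(R/s,\sigma(u))-F(R'/s,\sigma(u'))\big].
\end{equation}

The point $x+R'u/(1+hR')$ is a convex combination of $x+R'u'$ and $x+w$, so it is feasible. Hence $R\ge R'/(1+hR')$. If $R<R'$, this gives $R>0$ and $1/R-1/R'\le h$. By \eqref{exit} and \eqref{tails},
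\[
F(R/s,\sigma(u))-F(R'/s,\sigma(u))\le\Big(\frac sR-\frac s{R'}\Big)\sup_{t\ge R/s}t^3f(t+\sigma(u))\le Csh\,\omega .
\]
If $R\ge R'$, the left side is nonpositive, so the final bound still holds.

Next, Assumption~\ref{A3} and \eqref{exit} give $|\partial_\sigma F(R'/s,\sigma)|\le C\omega$ for $|\sigma|\le1$. Since $L$ is $C^3$,
\[
\sigma(u)-\sigma(u')=c_k\big(h\,g(x)\cdot w+O(c_k^2)\big).
\]
Insert these bounds in \eqref{pair}, and use $h\,(u\cdot w)\le2p$ and $sc_k=a_k$.
\end{proof}

Under Assumption~\ref{A5}, $\E z_k(x)=-a_kg(x)+O(a_kc_k^2)$. Expanding the square and applying Lemma~\ref{l:mirror} gives, for $x=\hth_k$ and $v\in\Theta$,
\begin{equation}\label{onestep}
\begin{split}
\E_k|\hth_{k+1}-v|^2\le{}&|x-v|^2-2a_kg(x)\cdot(x-v)+Ca_k\omega_k(x)|g(x)\cdot(x-v)|\\
&+Ca_kc_k^2|x-v|+Cs_k^2 .
\end{split}
\end{equation}
For the comparison sequence, the error term of Lemma~\ref{l:su} has conditional mean $O(a_ks_k)=o(s_k^2)$. So $\vartheta_k$ also satisfies \eqref{onestep}, without the term containing $\omega_k$.

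The third lemma finds blocks of iterations in which the iterates move little, yet spend most of their time outside the boundary layer.

\begin{lemma}\label{l:block}
In the rotated case, let $N=\lceil1/c_k\rceil$. For $k\le j\le k+N$,
\[
\E_k|\hth_j-\hth_k|^2+\E_k|\vartheta_j-\vartheta_k|^2\le CNs_k^2\le Cc_kr_k^2 .
\]
Moreover, $\sum_{j=k}^{k+N-1}\E_k\,\omega_j(\hth_j)\le CN^{3/4}$.
\end{lemma}
\begin{proof}
Since $N=o(k)$, the gains vary by a factor $1+o(1)$ in the block. By \eqref{onestep} with $v=\hth_k$, the quantities $u_j=\E_k|\hth_j-\hth_k|^2$ satisfy
\[
u_{j+1}\le u_j+Ca_k\sqrt{u_j}+Cs_k^2\le(1+1/N)u_j+Cs_k^2 .
\]
Hence $u_j\le CNs_k^2$. The same argument applies to $\vartheta_j$.

Now apply Lemma~\ref{l:path}(a) with one fixed test function and $n=k+N$. It gives
\[
s_k\sum_{j=k}^{k+N-1}\E_k\,\omega_j(\hth_j)^2\le C\big(\E_k|\hth_{k+N}-\hth_k|+Na_k+s_k\log k\big)\le Cs_k\sqrt N .
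\]
The last claim follows by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:equiv}]
Divide time into consecutive blocks $[k,k+N)$ as in Lemma~\ref{l:block}, and put $\tau=t_{k+N}-t_k$. These lengths tend to $0$ and have infinite sum. By \eqref{slow}, $r_{k+N}\ge(1-\mu\tau)r_k$. So, for any nonnegative sequence $Y_k$ and constant $\Lambda$, along block endpoints,
\begin{equation}\label{chung}
Y_{k+N}\le(1-\tfrac32\mu\tau)Y_k+\Lambda\tau r_k\ \text{ eventually}\quad\Longrightarrow\quad\limsup Y_k/r_k\le2\Lambda/\mu .
\end{equation}

Write $\omega_j=\omega_j(\hth_j)$. Since $H$ is Lipschitz and nonnegative, Lemma~\ref{l:block} gives, with $j$ ranging over a block,
\begin{equation}\label{freeze}
\E H(\hth_j)=\E H(\hth_k)+o(r_k),\qquad \sum_j\E[\omega_jH(\hth_j)]\le o(N)\big(\E H(\hth_k)+r_k\big).
\end{equation}
The same holds with $H(\vartheta_\cdot)$ in place of $H(\hth_\cdot)$.

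Let $V_k=\E|\hth_k-\theta^*|^2$. Take $v=\theta^*$ in \eqref{onestep}, and use $Cc_k^2|x-\theta^*|\le H(x)/8+C'c_k^4$. Summing over the block and applying \eqref{freeze}, we get, for large $k$,
\begin{equation}\label{blockV}
V_{k+N}\le V_k-\tfrac74\tau\,\E H(\hth_k)+C\tau r_k .
\end{equation}
The analogous inequality holds for $\tilde V_k=\E|\vartheta_k-\theta^*|^2$. Since $\E H(\hth_k)\ge\mu V_k$, \eqref{chung} gives $V_k=O(r_k)$ at block endpoints.

For the comparison, let $x=\hth_k$, $v=\vartheta_k$, $w=v-x$, $z=z_k(x)$ and $\tilde z=z_k(v)$. Lemma~\ref{l:su}, applied with the feasible point $\hth_{k+1}$, gives
\[
\E_k|\vartheta_{k+1}-\hth_{k+1}|^2\le\E_k|w+(\tilde z-z)+z\out|^2+o(s_k^2).
\]
The measurement errors cancel in $\tilde z-z$, and $\nabla_xD_k(x,u)=\nabla^2L(x)u+O(c_k)$. Therefore
\[
|\tilde z-z|\le Ca_k|w|,\qquad w\cdot\E_k(\tilde z-z)\le-(\mu-Cc_k)a_k|w|^2 .
\]
By \eqref{exit} and \eqref{tails}, $\E_k[|z|^2\out]\le Cs_k^2\omega_k$. We bound $\E_k[w\cdot z\out]$ by Lemma~\ref{l:mirror}, together with
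\begin{align*}
|g(x)\cdot w|&\le H(x)+H(v)+C|w|\,|v-\theta^*|\le C\big(H(x)+H(v)\big),\\
c_k^2|w|&\le C\big(c_k^4+H(x)+H(v)\big).
\end{align*}
For $W_k=\E|\hth_k-\vartheta_k|^2$ this yields
\[
W_{k+1}\le\big(1-(2\mu-o(1))a_k\big)W_k+Ca_k\E\big[\omega_k\big(r_k+H(\hth_k)+H(\vartheta_k)\big)\big]+o(a_kr_k).
\]
Iterate over a block, using \eqref{freeze} and Lemma~\ref{l:block}:
\[
W_{k+N}\le(1-\tfrac32\mu\tau)W_k+o(\tau)\big(r_k+\E H(\hth_k)+\E H(\vartheta_k)\big).
\]
Fix $\epsilon>0$, and add $\epsilon$ times \eqref{blockV} and its analogue for $\tilde V_k$. For large $k$, their negative terms absorb the terms $o(\tau)\E H$. So $Y_k=W_k+\epsilon(V_k+\tilde V_k)$ satisfies the hypothesis of \eqref{chung} with $\Lambda=C\epsilon$, where $C$ does not depend on $\epsilon$. Letting $\epsilon\to0$ gives $W_k=o(r_k)$ at block endpoints. The first bound of Lemma~\ref{l:block} extends both conclusions to all $k$.
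\end{proof}

\section{Asymptotic Result for Number of Discarded Steps}

Let $\lambda_i^*$ be the Lagrange multipliers at $\theta^*$. According to \cite[Proposition 5.3]{jws}, a proportion $1/(1+\sum_i\lambda^*_i)$ of the SU steps measure the loss. The loop thus takes about $\sum_i\lambda^*_i$ constraint gradient steps per SPSA step. Algorithm~\ref{alg} takes none, but it wastes two measurements whenever it discards a step. This waste is asymptotically negligible.

\begin{proposition}
Under Assumptions \ref{A1}--\ref{A4}, the proportion of discarded steps among the first $n$ is almost surely $O(c_n)$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{l:path}(b) to one fixed test function. Almost surely, for large $k$,
\[
\sum_{j=k}^{2k-1}s_j\,\omega_j(\hth_j)^2\le C(1+t_{2k}-t_k)\le Cka_k .
\]
Hence $\sum_{j=k}^{2k-1}\omega_j(\hth_j)^2\le Ckc_k$. Summing over dyadic blocks gives $\sum_{j<n}\omega_j(\hth_j)^2=O(nc_n)$. By \eqref{exit} and \eqref{tails}, step $j$ is discarded with conditional probability at most $C\omega_j(\hth_j)^2$. By L\'evy's extension of the Borel--Cantelli lemma, the number of discarded steps is either bounded or asymptotic to the sum of these conditional probabilities.
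\end{proof}

\section{Examples}

\subsection{Noise Is Needed}
Let $\Theta$ be the unit disc and $L(x)=\frac12|x-(2,0)|^2$, so that $\theta^*=(1,0)$. Use Bernoulli perturbations and start at $(0.6,0.6)$.

Suppose the measurements are exact. If $\Delta_k=\pm(1,-1)$, the step leaves $x_1+x_2$ unchanged. If $\Delta_k=\pm(1,1)$, the step is $a_k(2-x_1-x_2)(1,1)$. When accepted, it increases $x_1+x_2$, because $x_1+x_2\le\sqrt2$ on $\Theta$. So $x_1+x_2\ge1.2$ forever, and $|\hth_k-\theta^*|\ge0.2/\sqrt2$ for all $k$ and all gains.

Now add i.i.d.\ Gaussian or uniform errors of any positive variance, and use gains satisfying Assumption~\ref{A2}. Corollary~\ref{c:conv} gives $\hth_k\to\theta^*$ almost surely.

\subsection{A Corner Condition Is Needed}
Let $\Theta=\{x:2|x_2|\le x_1\le1\}$. Every nonzero Bernoulli step from the origin is infeasible, so Algorithm~\ref{alg} started there never moves, whatever the loss and the noise. Assumption~\ref{A4} therefore cannot simply be dropped. With rotated perturbations, our results apply to this set.

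\section{Conclusions}

On a convex feasible set, measurement noise can do the work of the switch updating loop. Discarding infeasible steps keeps every iterate feasible, needs one feasibility test per iteration, and adds no tuning parameter. It converges under a corner condition with Bernoulli perturbations. With rotated perturbations and a strongly convex loss, it agrees with projection and with switch updating up to $o(r_k)$ in mean square.

These results are asymptotic. Our constants depend on the shape of $\Theta$ and on the noise law, and we make no claim about finite-sample performance. Unlike the SU algorithm, the method needs a feasible starting point. We do not know the sharp rate for Bernoulli perturbations when $\gamma<\alpha/3$. Nonconvex feasible sets, and noise whose law depends on $\theta$, are also not covered.

\end{document}
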